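\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fa}{\mathfrak{a}}

\title{Dynamic Mean-Variance Asset Allocation over Arbitrary Horizons\\[4pt]
\large Scalar Nonlocal BSDEs under a Piecewise Exponential Moment Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

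\begin{document}
\maketitle

\begin{abstract}
This paper concerns the nonlocal backward stochastic differential equations (BSDEs) by which Lei, Pun and Tang describe time-consistent mean-variance (MV) investment with running objectives and general discounting. Their well-posedness theorem needs a large exponential moment of the stochastic Lipschitz coefficients over the whole horizon. In the Chan--Karolyi--Longstaff--Sanders (CKLS) model, this limits it to short horizons or small parameters. We remove the limitation for scalar equations whose data have all moments and whose lower-order coefficients have all exponential moments. The moment condition on the Lipschitz coefficient in $z$ is then needed only on each interval of some partition, so sub-Gaussian tails with any positive rate suffice. For the MV equation, every exponent above Novikov's constant $1/2$ is sufficient and no exponent below it is. Consequently, for a CKLS factor adapted to its Brownian motion, the equation is uniquely solvable for every elasticity $p\in[0,1]$, all parameter values and every finite horizon. We also prove that the resulting policy is an equilibrium at almost every time, and that it is the only one among adapted policies with square-integrable gains.

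\medskip\noindent
\textbf{Keywords} Time Inconsistency $\cdot$ Mean-Variance Asset Allocation $\cdot$ Incomplete Markets $\cdot$ Nonlocal BSDEs $\cdot$ Stochastic Lipschitz Condition
\end{abstract}

\section{Introduction}

The mean-variance (MV) criterion of Markowitz \cite{Mar} ranks portfolios by expected return net of a multiple of variance. In a dynamic setting it is time-inconsistent, since conditional variances do not obey the tower property. An investor may commit to the plan that is best at the initial date, as in \cite{ZL}. Alternatively, following Strotz \cite{Str}, she may look for a plan that none of her later selves wishes to change. Such equilibrium policies were derived for incomplete markets in \cite{BC}, placed in a general Markovian theory in \cite{BKM}, and studied for semimartingale prices in \cite{Czi}. Their open-loop version was introduced in \cite{HJZ1}, with uniqueness proved in \cite{HJZ2} and stochastic volatility (SV) treated in \cite{YW}.

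Lei, Pun and Tang \cite{LPT} let the investor apply the MV criterion at all future dates, with general discount weights. Her hedging demand then comes from a \emph{nonlocal} backward stochastic differential equation (BSDE). This is a family of equations, one for each evaluation date $\tau$, coupled through an integral over $\tau$. Let $u$ and $v$ be the stochastic Lipschitz coefficients in $y$ and $z$, and let $c$ bound the integral kernels. The main theorem of \cite[Sect.~3.3]{LPT} gives existence and uniqueness under assumptions that include
\begin{equation}\label{old1}
\E\exp\Big(\beta\int_0^T(u_s+v_s^2)\,ds\Big)<\infty,\qquad
\Big(\frac{12}{\beta}+\frac{24}{\beta^2}\Big)\max\{c^2T^2,1\}<1 .
\end{equation}
For the model of Chan, Karolyi, Longstaff and Sanders (CKLS) \cite{CKLS}, in the notation of Section~\ref{sec:ckls}, the application in \cite[Sect.~3.4]{LPT} further requires
\begin{equation}\label{old2}
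\beta\varrho^2\delta^2T<\frac{b}{\sigma^2\kappa(1-e^{-2b\kappa T})}.
\end{equation}
Unless $\varrho\delta\kappa\sigma=0$, these conditions fail for all large $T$.

Other well-posedness results that we know of do not cover long horizons in this problem. Backward stochastic Volterra equations involving the diagonal of $Z$ are solved in \cite{HP,LP} for uniformly Lipschitz generators. The global theory of equilibrium Hamilton--Jacobi--Bellman (HJB) equations in \cite{LMW} assumes bounded smooth data and an additive cost. Weighted solutions of ordinary BSDEs with stochastic Lipschitz coefficients go back to \cite{EH,BK}; see \cite{ZLHF,ZZF} for recent $L^q$ results. For systems, the weight used in \cite{ZLHF} involves at least $\exp(\frac q2\int_0^Tv_s^2ds)$. Already for $v=|B|$, with $B$ a Brownian motion, this is not integrable when $T$ is large.

We make three contributions. First, Theorem~\ref{thm:main} treats the nonlinear scalar nonlocal BSDE of \cite{LPT}, with data having all moments and lower-order coefficients having all exponential moments. The exponential moment of $\int v^2ds$ is needed only on each interval of a partition, and with a smaller exponent than in \eqref{old1}. In particular, it suffices that $\E\int_0^Te^{\varepsilon v_s^2}ds<\infty$ for \emph{some} $\varepsilon>0$. For the MV generator any exponent above $1/2$ is enough, whatever $c$ and $T$ are. Second, for a sub-Gaussian market price of risk we prove existence and uniqueness of the equilibrium policy, in the almost-every-time sense of Definition~\ref{def:eq}. The market may be non-Markovian and may have several assets and convex constraints. For the CKLS model, both \eqref{old1} and \eqref{old2} disappear (Theorem~\ref{thm:ckls}). Third, we show that the constant $1/2$ and the power $2$ in the tail condition cannot be lowered, and that the theorem fails for vector-valued equations.

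The proof rests on one observation. The equation for $Y^T$ and those for the differences $Y^\tau-Y^T$ form a triangular system to leading order, except that $Y^T_\tau$ returns as the terminal value of the difference with index $\tau$. In a norm built from short random time slices, this feedback is small after integration over $\tau$. The whole family therefore obeys the same moment bounds as a single scalar equation.

Several ingredients are borrowed. Slicing by stopping times and triangular structure were used for linear systems with BMO coefficients in \cite{DT,JZ,Jac}. The H\"older bound with rate $1/(2(q-1))$ for a scalar linear BSDE can be found in \cite[Sect.~2.2]{ZLHF}. Checking Novikov's condition piecewise is classical \cite[Corollary~3.5.14]{KS}. The use of Lebesgue points to identify all equilibria follows \cite{HJZ2}.

Section~\ref{sec:form} formulates the game. Section~\ref{sec:mv} reduces it to a nonlocal BSDE, Section~\ref{sec:wp} states the well-posedness theorem, and Section~\ref{sec:ckls} applies it to CKLS models. Section~\ref{sec:ex} gives the counterexamples and Section~\ref{sec:end} concludes. All proofs are in the appendix.

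\section{Game-Theoretic Formulation for the MV Problem}\label{sec:form}

Fix $T\in(0,\infty)$. Let $B$ be an $n$-dimensional Brownian motion with augmented filtration $(\mathcal F_s)$. All processes are progressively measurable. We write $\E_s$, $\mathbb V_s$ and $\mathrm{Cov}_s$ for moments conditional on $\mathcal F_s$, and $\|\cdot\|_q$ for the $L^q(\PP)$ norm. As in \cite{LPT}, wealth is compounded to time $T$ at the risk-free rate $r_0$. It starts from a constant and follows
\[
dW^\pi_s=\pi_s\cdot(\theta_s\,ds+dB_s).
\]
Here $\theta$ is the market price of risk, with $\int_0^T|\theta_s|^2ds<\infty$ a.s., and $\pi$ is the exposure to $B$. The exposure must lie in a closed convex set $\mathcal C_s(\omega)\subset\R^n$ containing $0$. We denote the projection onto $\mathcal C_s$ by $\Pi_s$ and assume that $\Pi_\cdot(x)$ is progressively measurable for each $x$. In an unconstrained incomplete market, $\mathcal C_s$ is the span of the volatility vectors of the traded assets. A policy $\pi$ is \emph{admissible} if $\pi_s\in\mathcal C_s$ and its gains are square-integrable in the sense that
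\[
\E\Big[\int_0^T|\pi_s|^2ds+\Big(\int_0^T|\theta_s\cdot\pi_s|\,ds\Big)^2\Big]<\infty .
\]
Policies that agree $ds\otimes d\PP$-a.e.\ are identified.

Let $\gamma>0$, and let $\rho(s)$ and $\lambda(s,\tau)\ge0$ be bounded deterministic Borel functions. The objective of the investor at time $s$ is
\begin{equation}\label{obj}
\mathcal J_s(\pi)=\int_s^T\lambda(s,\tau)\,\mathbb{MV}_s[W^\pi_\tau]\,d\tau+\mathbb{MV}_s[W^\pi_T],\qquad
\mathbb{MV}_s=\rho(s)\E_s-\frac\gamma2\mathbb V_s .
\end{equation}
This is the criterion of \cite{LPT} divided by the terminal discount factor.

\begin{definition}[Equilibrium policy]\label{def:eq}
For admissible $\pi$ and $\pi'$, let $\pi^{s,\epsilon}$ equal $\pi'$ on $[s,s+\epsilon)$ and $\pi$ elsewhere. We call $\pi$ an \emph{equilibrium policy} if, for every admissible $\pi'$ and almost every $s\in[0,T)$,
\[
\epsilon^{-1}\big(\mathcal J_s(\pi^{s,\epsilon})-\mathcal J_s(\pi)\big)^+\longrightarrow0\quad\text{in probability as }\epsilon\downarrow0 .
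\]
\end{definition}

\begin{remark}
In \cite{BKM,LPT}, policies are feedback laws and the condition is imposed at every time. We use almost every time because $\theta$, $\rho$ and $\lambda$ are only measurable. Our policies are processes, so a deviation does not alter later investment. The same is true of feedback laws that do not involve wealth, such as those derived in \cite{BC,LPT} for \eqref{obj}. Our uniqueness statements do not cover laws that react to wealth.
\end{remark}

\section{MV Analysis: Nonlocal BSDEs and the Equilibrium Policy}

We work with families $(Y,Z)=\{(Y^\tau,Z^\tau)\}_{\tau\in[0,T]}$ of $\R\times\R^n$-valued processes, jointly measurable in $(\tau,s,\omega)$. Each $Y^\tau$ is continuous on $[0,\tau]$, and $(Y^\tau_s,Z^\tau_s)=0$ for $s>\tau$. Conditional expectations and martingale representations depending on $\tau$ are always taken in jointly measurable versions; see \cite{SY}.

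\subsection{MV Analysis in Incomplete Markets}\label{sec:mv}

For any family, put
\begin{equation}\label{hat}
\Lambda(s)=\int_s^T\lambda(s,r)\,dr,\qquad
\widehat Z_s=\frac{\int_s^T\lambda(s,r)Z^r_s\,dr+Z^T_s}{1+\Lambda(s)} .
\end{equation}
An admissible $\pi$ determines a family of expected gains through
\begin{equation}\label{gain}
Y^\tau_s=\E_s\int_s^\tau\theta_r\cdot\pi_r\,dr,\qquad dY^\tau_s=-\theta_s\cdot\pi_s\,ds+Z^\tau_s\cdot dB_s .
\end{equation}
With this $Z$, set $\Psi^\pi_s=\rho(s)\theta_s/\gamma-\widehat Z_s$.

\begin{lemma}\label{lem:char}
Let $\pi$ and $\pi'$ be admissible. For almost every $s$, in $L^1(\PP)$,
\begin{equation}\label{expand}
\lim_{\epsilon\downarrow0}\frac{\mathcal J_s(\pi)-\mathcal J_s(\pi^{s,\epsilon})}{\epsilon}
=\frac\gamma2\big(1+\Lambda(s)\big)\big(|\pi'_s-\Psi^\pi_s|^2-|\pi_s-\Psi^\pi_s|^2\big).
\end{equation}
Moreover, $\pi$ is an equilibrium policy if and only if $\pi_s=\Pi_s(\Psi^\pi_s)$ $ds\otimes d\PP$-a.e.
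\end{lemma}

Every equilibrium policy therefore has the form
\begin{equation}\label{policy}
\widehat\pi_s=\Pi_s\Big(\frac{\rho(s)}\gamma\theta_s-\widehat Z_s\Big),
\end{equation}
the projection of a myopic demand plus a hedging demand, where
\begin{equation}\label{mveq}
Y^\tau_t=\int_t^\tau\theta_s\cdot\Pi_s\Big(\frac{\rho(s)}\gamma\theta_s-\widehat Z_s\Big)ds-\int_t^\tau Z^\tau_s\cdot dB_s,\qquad0\le t\le\tau\le T .
\end{equation}
Under portfolio constraints this equation is in general nonlinear.

\subsection{Well-Posedness of Nonlocal BSDEs}\label{sec:wp}

Let $\phi$ and $\varphi$ be Borel kernels bounded in absolute value by $c$, and put $\Gamma=2+cT$. Write
\[
\bY^\tau_s=\Big(Y^\tau_s,\int_s^T\phi(s,r)Y^r_s\,dr,\,Y^T_s\Big),\qquad
\bZ^\tau_s=\Big(Z^\tau_s,\int_s^T\varphi(s,r)Z^r_s\,dr,\,Z^T_s\Big).
\]
The norm of a triple is $|\bz|=|z_1|+|z_2|+|z_3|$. The scalar nonlocal BSDE of \cite{LPT} is
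\begin{equation}\label{bsde}
Y^\tau_t=\xi^\tau+\int_t^\tau h(\tau,s,\bY^\tau_s,\bZ^\tau_s)\,ds-\int_t^\tau Z^\tau_s\cdot dB_s,\qquad0\le t\le\tau\le T .
\end{equation}
The terminal values $\xi^\tau$ are $\mathcal F_\tau$-measurable, the generator $h$ is progressively measurable, and both are jointly measurable with respect to their parameters. We assume that there are nonnegative processes $u,v,k,l$ with the following properties.

\begin{itemize}
\item[(A1)] For $s\le\tau$ and all arguments,
\begin{align*}
|h(\tau,s,\by,\bz)-h(\tau,s,\by',\bz')|&\le u_s|\by-\by'|+v_s|\bz-\bz'|,\\
|h(\tau,s,\by,\bz)-h(T,s,\by,\bz)|+|h(T,s,0,0)|&\le l_s+u_s|\by|+k_s|\bz| .
\end{align*}
\item[(A2)] For all finite $q\ge1$ and $K>0$,
\[
\sup_\tau\|\xi^\tau\|_q+\Big\|\int_0^Tl_s\,ds\Big\|_q<\infty,\qquad
\E\exp\Big(K\int_0^T(u_s+k_s^2)\,ds\Big)<\infty .
\]
\end{itemize}

We call $u$ and $k$ the lower-order coefficients. Both vanish for \eqref{mveq}. The main coefficient $v$ is subject to one of two much weaker conditions.

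\begin{definition}\label{def:cond}
A nonnegative process $v$ satisfies $(\mathrm N_\beta)$ if $[0,T]$ has a finite deterministic partition into intervals $J$ on each of which $\E\exp(\beta\int_Jv_s^2ds)<\infty$. It is \emph{sub-Gaussian} if $\E\int_0^Te^{\varepsilon v_s^2}ds<\infty$ for some $\varepsilon>0$.
\end{definition}

For $q\ge1$ and an interval $J\subset[0,T]$, let
\[
\|(Y,Z)\|_{q,J}=\sup_{\tau\in[0,T]}\Big\|\sup_{s\in J}|Y^\tau_s|+\Big(\int_J|Z^\tau_s|^2ds\Big)^{1/2}\Big\|_q .
\]
Let $\Sp^q$ be the Banach space of families for which $\|(Y,Z)\|_{q,[0,T]}<\infty$, and let $\Sp^{\infty-}=\bigcap_{q<\infty}\Sp^q$. We say that a family has \emph{drift} $G$ if $dY^\tau_s=-G^\tau_sds+Z^\tau_s\cdot dB_s$ on $[0,\tau]$ for each $\tau$.

The key estimate is the following. Its exponent $\beta$ does not depend on $q$, so one partition serves for moments of all orders.

\begin{lemma}\label{lem:apriori}
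Let $J=[t_0,t_1]$, let $u,k$ be as in {\rm(A2)}, and let $w\ge0$ satisfy $\E\exp(\beta\int_Jw_s^2ds)<\infty$ for some $\beta>1/2$. Suppose that $(Y,Z)\in\Sp^{\infty-}$ has a drift $G$ such that, for $s\in J$ and $\tau\ge s$,
\begin{equation}\label{tri}
\begin{aligned}
|G^T_s|&\le w_s|Z^T_s|+c\,w_s\int_s^T|Z^r_s-Z^T_s|\,dr+H_s,\\
|G^\tau_s-G^T_s|&\le w_s|Z^\tau_s-Z^T_s|+u_s|Y^\tau_s-Y^T_s|+H_s,
\end{aligned}
\end{equation}
where $H_s=l_s+u_s|\bY^T_s|+k_s|\bZ^T_s|$ and $l\ge0$. Then for each $q$ there are finite $q^*$ and $C$, independent of $(Y,Z)$ and $l$, such that
\[
\|(Y,Z)\|_{q,J}\le C\Big(\sup_{\tau\ge t_0}\|Y^\tau_{\tau\wedge t_1}\|_{q^*}+\Big\|\int_Jl_s\,ds\Big\|_{q^*}\Big).
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{enumerate}
\item[\rm(i)] If $v$ satisfies $(\mathrm N_\beta)$ for some $\beta>(2+cT)^2$, then \eqref{bsde} has a unique solution in $\Sp^{\infty-}$. For each $q$ there are finite $q^*$ and $C$, independent of $\xi$ and $l$, such that
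\begin{equation}\label{est}
\|(Y,Z)\|_{q,[0,T]}\le C\Big(\sup_\tau\|\xi^\tau\|_{q^*}+\Big\|\int_0^Tl_s\,ds\Big\|_{q^*}\Big).
\end{equation}
\item[\rm(ii)] Suppose that $\varphi=\lambda\ge0$ and $h=g\big(s,(z_2+z_3)/(1+\Lambda(s))\big)$, where the random function $g(s,\cdot)$ is $v_s$-Lipschitz. Then the conclusions of {\rm(i)} hold as soon as $v$ satisfies $(\mathrm N_\beta)$ for some $\beta>1/2$.
\item[\rm(iii)] If $v$ is sub-Gaussian, then the conclusions of {\rm(i)} hold, with no relation between $\varepsilon$, $c$ and $T$. The solution is then unique in $\Sp^q$ for every $q>1$.
\end{enumerate}
\end{theorem}

\begin{remark}
In the scalar case, the stochastic Lipschitz conditions of \cite{LPT} imply (A1) with a constant $k$, after $u$ and $l$ are enlarged. Continuity in $\tau$ is not needed here. Since $(2+cT)^2\le9\max\{c^2T^2,1\}$, every $v$ allowed by \eqref{old1} is allowed in (i), with the trivial partition. On the other hand, \cite{LPT} admits vector-valued $Y$, and (A2) asks for more integrability of the data and of $u$ than \cite{LPT} does. Thus Theorem~\ref{thm:main} does not contain the general theorem of \cite{LPT}. Neither difference matters in the applications below.
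\end{remark}

\begin{corollary}\label{cor:mv}
If $|\theta|$ satisfies $(\mathrm N_\beta)$ for some $\beta>1/2$, then \eqref{mveq} has a unique solution in $\Sp^{\infty-}$, and \eqref{policy} is an equilibrium policy. It is the only one for which $\int_0^T|\pi_s|^2ds$ has all moments. If $|\theta|$ is sub-Gaussian, it is the only equilibrium policy.
\end{corollary}

For instance, every Gaussian $\theta$ with bounded mean and covariance is covered, including those driven by fractional kernels.

\subsection{MV Problems with CKLS-SV Models}\label{sec:ckls}

Let $B=(B^R,B^\perp)$, $\varrho\in[-1,1]$ and $\mathbf e=(\varrho,\sqrt{1-\varrho^2})$. For $p\in[0,1]$, $\kappa=1-p$ and real $a,b,\sigma,\delta,R_0$, consider
\begin{equation}\label{ckls}
\frac{dS_s}{S_s}=(r_0+\delta R_s^\kappa\varsigma_s)\,ds+\varsigma_s\,\mathbf e\cdot dB_s,\qquad
dR_s=(a-bR_s)\,ds+\sigma R_s^p\,dB^R_s+dL_s .
\end{equation}
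The volatility $\varsigma$ is finite and nonzero a.e. In \cite{LPT} it is $R^{1/(2\alpha)}$, or $1$ in the Ornstein--Uhlenbeck case $p=0$. As there, we take as given a continuous factor $R$ adapted to the filtration of $B^R$, with $R\ge0$ if $p>0$. The process $L$ is continuous, has finite variation, and changes only on $\{R=0\}$. The choice $L=0$ gives the model of \cite{LPT}, and other choices allow reflection or absorption when zero is attainable.

\begin{lemma}\label{lem:ckls}
For $\varepsilon=\exp(-(2|a|+2|b|+3\sigma^2)T)$, we have $\sup_{s\le T}\E\exp(\varepsilon|R_s|^{2\kappa})<\infty$.
\end{lemma}

Here $\mathcal C_s=\R\mathbf e$ and $\theta_s=\delta R_s^\kappa\mathbf e$. The nonlocal BSDE of \cite{LPT}, posed in the filtration of $B^R$, reads
\begin{equation}\label{cklseq}
dY^\tau_s=\Big(-\frac{\delta^2\rho(s)}\gamma R_s^{2\kappa}+\varrho\delta R_s^\kappa\widehat Z_s\Big)ds+Z^\tau_s\,dB^R_s,\qquad Y^\tau_\tau=0 .
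\end{equation}

\begin{theorem}\label{thm:ckls}
In the model \eqref{ckls}, let $p\in[0,1]$, the horizon $T$ and the remaining parameters be arbitrary, and let $\rho$ and $\lambda\ge0$ be bounded and Borel. Then \eqref{cklseq} has a solution in $\Sp^{\infty-}$, which is unique in $\Sp^q$ for every $q>1$. The objective \eqref{obj} has exactly one equilibrium policy in the sense of Definition~\ref{def:eq}. The amount that it holds in the stock is
\begin{equation}\label{cklspolicy}
\frac{e^{-r_0(T-s)}}{\varsigma_s}\left(\frac{\delta\rho(s)}\gamma R_s^\kappa-\varrho\,\frac{\int_s^T\lambda(s,\tau)Z^\tau_s\,d\tau+Z^T_s}{1+\int_s^T\lambda(s,\tau)\,d\tau}\right).
\end{equation}
\end{theorem}

Formula \eqref{cklspolicy} was derived in \cite{LPT} from the extended HJB system, under \eqref{old1} and \eqref{old2}. What is new is its validity without these conditions, the direct verification, and the uniqueness of the equilibrium.

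\section{Examples on the Sharpness of the Assumptions}\label{sec:ex}

We first examine the two conditions of Definition~\ref{def:cond}. The construction combines Novikov's example \cite{Nov} with the known link between strict local martingales and non-uniqueness for BSDEs; see \cite{Xing}.

\begin{proposition}\label{prop:a}
Let $T>0$, $n=1$, $\mathcal C_s=\R$ and $\lambda=0$. For each of the following requirements there is a process $\theta$ that meets it and for which \eqref{mveq} has either no solution or infinitely many solutions in $\Sp^{\infty-}$:
\begin{enumerate}
\item[\rm(a)] $\E\exp(\beta\int_0^T\theta_s^2ds)<\infty$, for a prescribed $\beta\in(0,1/2)$;
\item[\rm(b)] $\sup_{s\le T}\E\exp(|\theta_s|^\nu)<\infty$, for a prescribed $\nu\in(0,2)$.
\end{enumerate}
\end{proposition}

Next we show that a restriction on the horizon cannot be avoided once the triangular structure is lost, even with bounded data and sub-Gaussian coefficients.

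\begin{proposition}\label{prop:b}
Let $n=1$ and $T_0>3\pi/4$.
\begin{enumerate}
\item[\rm(a)] The linear BSDE with values in $\mathbb C\cong\R^2$
\begin{equation}\label{complex}
\mathcal Y_t=e^{-(1+i)B_{T_0}^2/2}+\int_t^{T_0}iB_s\mathcal Z_s\,ds-\int_t^{T_0}\mathcal Z_s\,dB_s,\qquad0\le t\le T_0,
\end{equation}
has no solution with $\sup_t|\mathcal Y_t|+(\int_0^{T_0}|\mathcal Z_s|^2ds)^{1/2}\in L^q$ for any $q>1$.
\item[\rm(b)] For $T=T_0+1$ there is a scalar linear equation \eqref{bsde}, with bounded terminal values, that satisfies {\rm(A1)} with $u=l=0$ and $v=k=|B|$ and has no solution in $\Sp^q$ for any $q>1$.
\end{enumerate}
\end{proposition}

Hence Theorem~\ref{thm:main} does not extend to general vector-valued equations, and it is not enough for $k$ to be sub-Gaussian.

\section{Concluding Remarks}\label{sec:end}

Under (A1) and (A2), a scalar nonlocal BSDE with a sub-Gaussian coefficient $v$ is well posed on every finite horizon. This gives a unique equilibrium policy for running MV objectives throughout the CKLS family \eqref{ckls}. We have not treated the borderline exponent $\beta=1/2$. Nor have we studied the regularity of the policy as a function of the factor, which would be the natural route to an equilibrium condition at every time. The problem with wealth-dependent risk aversion raised at the end of \cite{LPT} has a non-Lipschitz generator and is not covered by our results.

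\appendix
\section{Proofs of Statements}

\subsection{Characterization of equilibria}

\begin{proof}[Proof of Lemma~\ref{lem:char}]
Put $\Delta=\pi'-\pi$ and $X_\epsilon=\int_s^{s+\epsilon}\theta_r\cdot\Delta_r\,dr$. We first show that
\begin{equation}\label{small}
\|X_\epsilon\|_2=o(\sqrt\epsilon)\quad\text{for almost every }s .
\end{equation}
Let $V_t=\int_0^t|\theta_r\cdot\Delta_r|\,dr$ and $O_j=\sup_{|t-t'|\le1/j}|V_t-V_{t'}|$. Then $O_j\downarrow0$ and $O_j\le V_T\in L^2$. For $\epsilon\le1/j$ we have $\E X_\epsilon^2\le\int_s^{s+\epsilon}\E[O_j|\theta_r\cdot\Delta_r|]\,dr$. By Lebesgue's differentiation theorem, for almost every $s$ and all $j$,
\[
\limsup_{\epsilon\downarrow0}\epsilon^{-1}\E X_\epsilon^2\le\E[O_j|\theta_s\cdot\Delta_s|]\le\E[V_T|\theta_s\cdot\Delta_s|]<\infty .
\]
Dominated convergence as $j\to\infty$ gives \eqref{small}.

Next, $\sup_\tau\|W^{\pi^{s,\epsilon}}_\tau-W^\pi_\tau\|_2\to0$ and $\lambda$ is bounded. Hence the dates $\tau\in(s,s+\epsilon)$ contribute $o(\epsilon)$ in $L^1$ to $\mathcal J_s(\pi^{s,\epsilon})-\mathcal J_s(\pi)$.

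Let $\tau\ge s+\epsilon$. The deviation adds $X_\epsilon+\int_s^{s+\epsilon}\Delta_r\cdot dB_r$ to $W^\pi_\tau$, so the conditional mean changes by $\E_sX_\epsilon$. By \eqref{gain}, $W^\pi_\tau-\E_sW^\pi_\tau=\int_s^\tau(\pi_r+Z^\tau_r)\cdot dB_r$. The conditional variance therefore changes by
\begin{equation}\label{var}
\E_s\int_s^{s+\epsilon}Q^\tau_r\,dr+\mathrm{Cov}_s\Big(X_\epsilon,\;X_\epsilon+2\int_s^{s+\epsilon}(\pi'_r+Z^\tau_r)\cdot dB_r\Big),
\end{equation}
where $Q^\tau_r=|\pi'_r+Z^\tau_r|^2-|\pi_r+Z^\tau_r|^2$.

Let $\mathfrak m$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. As functions of $r$, the quantities $\theta_r\cdot\Delta_r$, $Q^\cdot_r$ and $|\pi'_r+Z^\cdot_r|^2$ are Bochner integrable with values in the separable space $L^1(\PP\otimes\mathfrak m)$. Let $s$ be a Lebesgue point of all three at which \eqref{small} holds. By the Cauchy--Schwarz inequality, the covariance in \eqref{var} has $L^1(\PP\otimes\mathfrak m)$ norm $o(\sqrt\epsilon)\,O(\sqrt\epsilon)=o(\epsilon)$. Since $\lambda(s,\cdot)$ is bounded and $\E_s$ is a contraction, the quotient in \eqref{expand} converges in $L^1$ to
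\[
-(1+\Lambda(s))\rho(s)\,\theta_s\cdot\Delta_s+\frac\gamma2\Big(\int_s^T\lambda(s,\tau)Q^\tau_s\,d\tau+Q^T_s\Big).
\]
As $Q^\tau_s$ is affine in $Z^\tau_s$, the bracket equals $(1+\Lambda(s))(|\pi'_s+\widehat Z_s|^2-|\pi_s+\widehat Z_s|^2)$. Completing the square gives \eqref{expand}.

If $\pi=\Pi(\Psi^\pi)$, the limit is nonnegative and $\pi$ is an equilibrium policy. Conversely, let $\pi$ be an equilibrium policy. For $N\in\mathbb N$, take $\pi'=\Pi(\Psi^\pi)$ on $\{|\theta|\le N\}$ and $\pi'=\pi$ elsewhere. This is admissible, because $|\Pi_s(x)|\le|x|$ and $\E\int_0^T|\widehat Z_s|^2ds<\infty$. By \eqref{expand}, $|\pi-\Psi^\pi|\le|\Pi(\Psi^\pi)-\Psi^\pi|$ a.e.\ on $\{|\theta|\le N\}$. The nearest point of a closed convex set is unique and $N$ is arbitrary, so $\pi=\Pi(\Psi^\pi)$ a.e.
\end{proof}

\subsection{Sliced norms and the a priori estimate}\label{app:slice}

Fix $J=[t_0,t_1]$ and constants
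\[
q>1,\qquad\mu>\mu_q:=\frac1{2(q-1)},\qquad K\ge1 .
\]
Fix also processes $w\ge0$ and $\fa\ge1$ with $\int_J(w_s^2+\fa_s)\,ds<\infty$ a.s. Let $\eta\in(0,1]$ be a constant depending only on $q$, chosen in the proof of Lemma~\ref{lem:slice}. For $j\ge0$ define
\[
A_t=\int_{t_0}^t(w_s^2+K\fa_s)\,ds,\qquad T_j=\inf\{t\in J:A_t\ge j\eta\}\wedge t_1,\qquad I_j=(T_j,T_{j+1}] .
\]
The slices $I_j$ partition $(t_0,t_1]$, and $I_j\neq\emptyset$ exactly when $A_{t_1}>j\eta$. Moreover,
\begin{equation}\label{size}
\int_{I_j}w_s^2\,ds\le\eta,\qquad|I_j|\le\int_{I_j}\fa_s\,ds\le\frac1K .
\end{equation}
For a sequence $(X_j)$ of random variables, put
\[
[X_\cdot]=\Big(\sum_{j\ge0}e^{q\mu\eta j}\,\E|X_j|^q\Big)^{1/q}.
\]
Summing geometric series gives, with $C$ depending only on $q$ and $\mu$,
\begin{equation}\label{compare}
\Big\|\sum_j|X_j|\Big\|_q\le C[X_\cdot],\qquad\text{and}\qquad
[X_\cdot]\le C\|e^{\mu A_{t_1}}X\|_q\ \text{ if }|X_j|\le X\one_{\{I_j\ne\emptyset\}}\text{ for all }j .
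\end{equation}
For a pair $(y,z)$ defined on $[t_0,\tau]$ and extended by zero, let
\[
S_j(y,z)=\sup_{s\in I_j}|y_s|+\Big(\int_{I_j}|z_s|^2ds\Big)^{1/2},
\]
which is zero on empty slices.

\begin{lemma}\label{lem:slice}
Let $\tau\in(t_0,t_1]$, and let the real process $y$ satisfy $dy_s=-G_sds+z_s\cdot dB_s$ on $[t_0,\tau]$. Suppose that $|G|\le w|z|+F$ with $F\ge0$, and that $[S_\cdot(y,z)]<\infty$. Then, with $C_0\ge1$ depending only on $q$ and $\mu$,
\[
[S_\cdot(y,z)]\le C_0[f_\cdot],\qquad\text{where }f_j=|y_\tau|\one_{\{\tau\in I_j\}}+\int_{I_j\cap[t_0,\tau]}F_s\,ds .
\]
\end{lemma}

\begin{proof}
Assume $[f_\cdot]<\infty$ and extend $G$ and $F$ by zero after $\tau$. Write $S_j=S_j(y,z)$ and $x_j=y_{T_j}\one_{\{T_j<\tau\}}$. By continuity $|x_j|\le S_j$, so $[x_\cdot]<\infty$. On each slice,
\begin{equation}\label{block}
x_j+\int_{I_j}z_s\cdot dB_s=x_{j+1}+y_\tau\one_{\{\tau\in I_j\}}+\int_{I_j}G_s\,ds .
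\end{equation}
By \eqref{size}, $\int_{I_j}w_s|z_s|\,ds\le\sqrt\eta\,S_j$. The inequalities of Doob and Burkholder--Davis--Gundy (BDG) then give
\[
\|S_j\|_q\le c_q\big(\|x_{j+1}\|_q+\|f_j\|_q+\sqrt\eta\,\|S_j\|_q\big),
\]
with $c_q\ge1$ depending only on $q$. We choose $\eta=(2c_q)^{-2}$ and obtain
\begin{equation}\label{Sx}
[S_\cdot]\le2c_q\big([x_\cdot]+[f_\cdot]\big).
\end{equation}

Since $y$ is scalar, we can write $G=\alpha\cdot z+F'$ with $|\alpha|\le w$ and $|F'|\le F$. Indeed, take $\alpha=\operatorname{sgn}(G)\min\{|G|,w|z|\}\,z/|z|^2$ where $z\ne0$, and $\alpha=0$ elsewhere. Let
\[
\mathcal E_j=\exp\Big(\int_{I_j}\alpha_s\cdot dB_s-\frac12\int_{I_j}|\alpha_s|^2ds\Big),\qquad q'=\frac q{q-1}.
\]
By \eqref{size}, $\E[\mathcal E_j|\mathcal F_{T_j}]=1$ and $\E[\mathcal E_j^{q'}|\mathcal F_{T_j}]^{1/q'}\le e^{(q'-1)\eta/2}=e^{\mu_q\eta}$. In particular $\E[\mathcal E_jS_j]<\infty$. By Girsanov's theorem and BDG, $\int_{I_j}z_s\cdot(dB_s-\alpha_sds)$ has zero $\mathcal F_{T_j}$-conditional mean under $\mathcal E_j\,d\PP$. Thus \eqref{block} yields $|x_j|\le\E[\mathcal E_j(|x_{j+1}|+f_j)|\mathcal F_{T_j}]$, and the conditional H\"older inequality gives
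\[
\|x_j\|_q\le e^{\mu_q\eta}\big(\|x_{j+1}\|_q+\|f_j\|_q\big).
\]
Hence $[x_\cdot]\le e^{-(\mu-\mu_q)\eta}[x_\cdot]+e^{\mu_q\eta}[f_\cdot]$. Since $\mu>\mu_q$ and $[x_\cdot]<\infty$, the claim follows from \eqref{Sx}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
It suffices to treat large $q$. Fix $\beta'\in(1/2,\beta)$ and take $q\ge2$ so large that $\mu:=\beta'/q>\mu_q$. Slice $J$ with the given $w$, with $\fa=1+u+k^2$, and with $K$ to be chosen. Below, $C$ denotes constants depending only on $q,\mu,c,T$. Constants $C_K$ may also depend on $K$ and on the exponential moments of $w,u,k$.

Fix $\vartheta\in(1,\beta/\beta')$ and put $q^*=q\vartheta/(\vartheta-1)$. By H\"older's inequality and (A2), $e^{q\mu A_{t_1}}=e^{\beta'A_{t_1}}\in L^\vartheta$ for every $K$. So \eqref{compare} gives
\begin{equation}\label{data}
[X_\cdot]\le C_K\|X\|_{q^*}\quad\text{whenever }|X_j|\le X\one_{\{I_j\ne\emptyset\}}\text{ for all }j .
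\end{equation}
Let $S_j=S_j(Y^T,Z^T)$. For $\tau>t_0$, let $S^\tau_j$ be the same quantity for the pair $(Y^\tau-Y^T,Z^\tau-Z^T)$ restricted to $[t_0,\tau\wedge t_1]$. Define
\[
U=[S_\cdot],\quad D_\tau=[S^\tau_\cdot],\quad D=\Big(\int_{t_0}^TD_\tau^q\,d\tau\Big)^{1/q},\quad
\mathfrak d=\sup_{\tau\ge t_0}\|Y^\tau_{\tau\wedge t_1}\|_{q^*}+\Big\|\int_Jl_s\,ds\Big\|_{q^*}.
\]
By \eqref{data}, $U$ and $\sup_\tau D_\tau$ are finite.

\smallskip\noindent\textbf{(Lower-order terms)} We have
\begin{equation}\label{split}
|\bZ^T_s|\le\Gamma|Z^T_s|+c\int_s^T|Z^r_s-Z^T_s|\,dr,
\end{equation}
and likewise for $\bY^T$. By \eqref{size} and the Cauchy--Schwarz inequality,
\[
\int_{I_j}\big(u_s|\bY^T_s|+k_s|\bZ^T_s|\big)ds\le K^{-1/2}\Big(\Gamma S_j+c\int_{t_0}^TS^r_j\,dr\Big).
\]
Minkowski's and H\"older's inequalities give $[\int_{t_0}^TS^r_\cdot\,dr]\le CD$. Therefore
\[
\Big[\int_{I_\cdot}H_s\,ds\Big]\le C_K\mathfrak d+CK^{-1/2}(U+D).
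\]

\smallskip\noindent\textbf{(The equation for $Y^T$)} By \eqref{size},
\[
\int_{I_j}w_s\int_s^T|Z^r_s-Z^T_s|\,dr\,ds\le\int_{t_0}^TS^r_j\,dr .
\]
Lemma~\ref{lem:slice} and the first line of \eqref{tri} yield
\begin{equation}\label{U}
U\le C_K\mathfrak d+CD+CK^{-1/2}U .
\end{equation}

\smallskip\noindent\textbf{(The equations for the differences)} If $\tau>t_1$, the terminal value $Y^\tau_{t_1}-Y^T_{t_1}$ has $L^{q^*}$ norm at most $2\mathfrak d$. If $\tau\le t_1$, the terminal value is $Y^\tau_\tau-Y^T_\tau$, where $\|Y^\tau_\tau\|_{q^*}\le\mathfrak d$ and $|Y^T_\tau|\le S_j$ on $\{\tau\in I_j\}$. In both cases, Lemma~\ref{lem:slice} and the second line of \eqref{tri} yield
\begin{equation}\label{Dtau}
D_\tau\le C_K\mathfrak d+C\big[S_\cdot\one_{\{\tau\in I_\cdot\}}\big]+CK^{-1/2}(U+D+D_\tau).
\end{equation}
For a fixed $\tau$ we can only bound the second term by $CU$. But every slice has length at most $1/K$, so
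\[
\int_{t_0}^T\big[S_\cdot\one_{\{\tau\in I_\cdot\}}\big]^qd\tau=\sum_je^{q\mu\eta j}\,\E\big[\,|I_j|\,S_j^q\,\big]\le\frac{U^q}K .
\]
Taking the $L^q(d\tau)$ norm of \eqref{Dtau} and using $q\ge2$, we find
\begin{equation}\label{D}
D\le C_K\mathfrak d+CK^{-1/q}(U+D).
\end{equation}

Inserting \eqref{D} into \eqref{U} and adding the two gives $U+D\le C_K\mathfrak d+CK^{-1/q}(U+D)$. Since $C$ does not depend on $K$, a large $K$ gives $U+D\le C_K\mathfrak d$, and then \eqref{Dtau} gives $\sup_\tau D_\tau\le C_K\mathfrak d$. Finally $S_j(Y^\tau,Z^\tau)\le S_j+S^\tau_j$, so the first inequality in \eqref{compare} completes the proof.
\end{proof}

\subsection{Existence and uniqueness}

For a general nonlinear generator, the difference of two solutions need not satisfy \eqref{tri}. We control it by an energy estimate and interpolation.

\begin{lemma}\label{lem:stab}
Let $J=[t_0,t_1]$, let $u$ be as in {\rm(A2)}, and let $\E\exp(\beta\int_Jv_s^2ds)<\infty$ for some $\beta>\Gamma^2$. Consider a sequence of families $(Y,Z)$, bounded in every $\Sp^q$, whose drifts satisfy $|G^\tau|\le u|\bY^\tau|+v|\bZ^\tau|+F^\tau$ with $F^\tau\ge0$. Suppose that along the sequence, for every $q$,
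\[
\sup_{\tau\ge t_0}\Big\||Y^\tau_{\tau\wedge t_1}|+\int_{t_0}^{\tau\wedge t_1}F^\tau_s\,ds\Big\|_q\to0 .
\]
Then $\|(Y,Z)\|_{q,J}\to0$ for every $q$.
\end{lemma}

\begin{proof}
Choose $\beta'\in(\Gamma^2,\beta)$ and $K>1$ with $\vartheta:=\Gamma^2(1/\beta'+1/(K-1))<1$. Put
\[
\Xi_t=\exp\int_{t_0}^t(\beta'v_s^2+Ku_s)\,ds,\qquad|X|_\Xi^2=\E\int_J\Xi_s|X_s|^2ds .
\]
The variable $\Xi_{t_1}$ has a moment of some order greater than one. Hence $|vY^\tau|_\Xi$ and
\[
M^2:=\sup_\tau\big(|\sqrt u\,Y^\tau|_\Xi^2+|Z^\tau|_\Xi^2\big)
\]
are finite, and $\int\Xi\,Y^\tau Z^\tau\cdot dB$ is a martingale. By Minkowski's inequality, $|\sqrt u\,\bY^\tau|_\Xi\le\Gamma M$ and $|\bZ^\tau|_\Xi\le\Gamma M$. It\^o's formula for $\Xi|Y^\tau|^2$ on $[t_0,\tau\wedge t_1]$ gives, uniformly in $\tau$,
\begin{align*}
\beta'|vY^\tau|_\Xi^2+K|\sqrt u\,Y^\tau|_\Xi^2+|Z^\tau|_\Xi^2
&\le o(1)+2\Gamma M\big(|vY^\tau|_\Xi+|\sqrt u\,Y^\tau|_\Xi\big)\\
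&\le o(1)+\beta'|vY^\tau|_\Xi^2+(K-1)|\sqrt u\,Y^\tau|_\Xi^2+\vartheta M^2 .
\end{align*}
Here $o(1)$ collects the terminal term and the term with $F^\tau$, both bounded by H\"older's inequality. Thus $M\to0$. By the Cauchy--Schwarz inequality, $\sup_\tau\E\int_{t_0}^{\tau\wedge t_1}|G^\tau_s|\,ds\to0$, and the equation and BDG give $\|(Y,Z)\|_{1,J}\to0$. Interpolation with the bounds in higher $\Sp^q$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(Step 1: a contraction estimate)} Slice an interval $J$ with $q>1$, $\mu=2\mu_q$, $w=0$ and $\fa=1+u+v^2$. Put $\mathcal N(Y,Z)=\sup_{\tau>t_0}[S_\cdot(Y^\tau,Z^\tau)]$. Suppose that $\mathcal N(Y,Z)<\infty$, that $Y^\tau_{\tau\wedge t_1}=0$ for all $\tau\ge t_0$, and that the drift satisfies $|G^\tau|\le u|\bar\bY^\tau|+v|\bar\bZ^\tau|$ for some family $(\bar Y,\bar Z)$. By \eqref{size},
\[
\int_{I_j\cap[t_0,\tau]}|G^\tau_s|\,ds\le K^{-1/2}\Big(S_j(\bar Y^\tau,\bar Z^\tau)+c\int_{t_0}^TS_j(\bar Y^r,\bar Z^r)\,dr+S_j(\bar Y^T,\bar Z^T)\Big).
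\]
With $K=(2C_0\Gamma)^2$, Lemma~\ref{lem:slice} therefore gives
\begin{equation}\label{contr}
\mathcal N(Y,Z)\le\tfrac12\mathcal N(\bar Y,\bar Z).
\end{equation}
The constants $\mu$ and $K$ do not depend on $J$. Applying Lemma~\ref{lem:slice} to each coordinate shows that \eqref{contr} also holds for vector-valued families, with a larger $K$.

\smallskip\noindent\textbf{(Step 2: truncated equations)} In cases (i) and (ii), $\int_0^T(u_s+v_s^2)\,ds$ has all moments. Let
\[
\zeta_m=\inf\Big\{t:\int_0^t(u_s+v_s^2)\,ds\ge m\Big\}\wedge T,\qquad h_m=h\one_{\{s\le\zeta_m\}} .
\]
Given $(\bar Y,\bar Z)\in\Sp^q$, the variables $\int_0^\tau|h_m(\tau,s,\bar\bY^\tau_s,\bar\bZ^\tau_s)|\,ds$ are bounded in $L^q$. Martingale representation gives a unique family in $\Sp^q$ with this drift and with terminal values $\xi^\tau$.

Use Step~1 on $J=[0,T]$, with $u$ and $v$ set to zero after $\zeta_m$. The number of nonempty slices is then bounded, so $\mathcal N$ is equivalent to the norm of $\Sp^q$, apart from the trivial index $\tau=0$. By \eqref{contr}, the map just defined is a contraction. Its fixed points for different $q$ agree by uniqueness. Hence the equation with generator $h_m$ has a solution $(Y^{(m)},Z^{(m)})\in\Sp^{\infty-}$.

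We check that these solutions satisfy \eqref{tri} with coefficients independent of $m$. In case (i) take $w=\Gamma v$, which satisfies $(\mathrm N_{\beta/\Gamma^2})$ with $\beta/\Gamma^2>1$. The first line of \eqref{tri} follows from (A1) and \eqref{split}. For the second, insert $h(\tau,s,\bY^T_s,\bZ^T_s)$ between the two generators, and note that the triples with indices $\tau$ and $T$ differ only in their first entries. In case (ii) take $w=v$. The drift does not depend on $\tau$, and \eqref{hat} gives
\begin{equation}\label{hatsplit}
|\widehat Z_s|\le|Z^T_s|+c\int_s^T|Z^r_s-Z^T_s|\,dr .
\end{equation}

Now apply Lemma~\ref{lem:apriori} on the intervals of the partition, from the last to the first. On each interval, the terminal value with index $\tau$ is either $\xi^\tau$ or is controlled by the estimate on the next interval, which is available for every exponent. After finitely many steps we obtain \eqref{est} for $(Y^{(m)},Z^{(m)})$, with constants independent of $m$.

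\smallskip\noindent\textbf{(Step 3: proof of (i) and (ii))} Let $m\to\infty$, with arbitrary $m'=m'(m)\ge m$, and let $(Y,Z)$ be the difference of the solutions with indices $m$ and $m'$. Its drift is bounded by $u|\bY^\tau|+v|\bZ^\tau|+F^\tau$, where
\[
F^\tau_s=\one_{\{s>\zeta_m\}}\big|h(\tau,s,\bY^{(m'),\tau}_s,\bZ^{(m'),\tau}_s)\big| .
\]
Since $\PP(\zeta_m<T)\to0$, Step~2 and H\"older's inequality give $\sup_\tau\|\int_0^\tau F^\tau_sds\|_q\to0$ for all $q$.

In case (i), Lemma~\ref{lem:stab} and backward induction over the partition show that $(Y,Z)\to0$ in every $\Sp^q$. In case (ii), the drift and $F$ do not depend on $\tau$, and the drift is bounded by $v|\widehat Z|+F$. By \eqref{hatsplit}, Lemma~\ref{lem:apriori} applies to the difference with $w=v$, $u=k=0$ and $l=F$. Backward induction gives the same conclusion.

The truncated solutions thus converge in every $\Sp^q$. By (A1) and H\"older's inequality, the limit solves \eqref{bsde}, and it inherits \eqref{est}. The same induction, applied with $F=0$ to the difference of two solutions in $\Sp^{\infty-}$, proves uniqueness.

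\smallskip\noindent\textbf{(Step 4: proof of (iii))} If $\beta|J|\le\varepsilon$, Jensen's inequality gives
\begin{equation}\label{jensen}
\E\exp\Big(\beta\int_Jv_s^2\,ds\Big)\le\frac1{|J|}\int_J\E e^{\varepsilon v_s^2}\,ds<\infty .
\end{equation}
So $(\mathrm N_\beta)$ holds for every $\beta$, and (i) applies.

Let $(Y,Z)$ be the difference of two solutions in $\Sp^{q_0}$, where $q_0>1$. Use Step~1 with some $q\in(1,q_0)$. By \eqref{jensen} and (A2), there is a partition so fine that $e^{\mu A_{t_1}}\in L^{qq_0/(q_0-q)}$ on each of its intervals. By \eqref{compare}, $\mathcal N(Y,Z)<\infty$ on each of them. On the last interval, \eqref{contr} with $(\bar Y,\bar Z)=(Y,Z)$ forces $(Y,Z)=0$. The terminal values for the preceding interval then vanish, and we conclude by induction.
\end{proof}

\subsection{The MV applications}

\begin{proof}[Proof of Corollary~\ref{cor:mv}]
The map $\Pi_s$ is $1$-Lipschitz and fixes $0$. Hence \eqref{mveq} has the form in Theorem~\ref{thm:main}(ii), with $v=|\theta|$, $u=k=0$, $\xi=0$ and $l=\sup|\rho|\,|\theta|^2/\gamma$. Condition $(\mathrm N_\beta)$ implies (A2).

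Let $(Y,Z)\in\Sp^{\infty-}$ be the solution and define $\widehat\pi$ by \eqref{policy}. Since $|\widehat\pi|\le\sup|\rho|\,|\theta|/\gamma+|\widehat Z|$, the variable $\int_0^T|\widehat\pi_s|^2ds$ has all moments, and $\widehat\pi$ is admissible. Conditioning in \eqref{mveq} shows that $(Y,Z)$ is the family \eqref{gain} of $\widehat\pi$. By Lemma~\ref{lem:char}, $\widehat\pi$ is an equilibrium policy.

Conversely, by the same lemma, the family \eqref{gain} of any equilibrium policy $\pi$ solves \eqref{mveq} and determines $\pi$ through \eqref{policy}. This family lies in $\Sp^2$, and in $\Sp^{\infty-}$ if $\int_0^T|\pi_s|^2ds$ has all moments. The two uniqueness claims follow from parts (ii) and (iii) of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ckls} and Theorem~\ref{thm:ckls}]
Let $\psi(x)=(1+x^2)^\kappa$. Then $\psi'(0)=0$, $|\psi'(x)|\le2(1+x^2)^{\kappa-1/2}$ and $\psi''(x)\le2(1+x^2)^{\kappa-1}$. Since $p+\kappa=1$,
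\[
(a-bx)\psi'\le2(|a|+|b|)\psi,\qquad|x|^{2p}\psi''\le2\psi,\qquad|x|^{2p}(\psi')^2\le4\psi .
\]
Put $M=2|a|+2|b|+3\sigma^2$, $\varepsilon_s=e^{-Ms}$ and $X_s=\exp(\varepsilon_s\psi(R_s))$. In It\^o's formula for $X$, the $dL$ term vanishes because $\psi'(0)=0$. The coefficient of $ds$ is at most
\[
X_s\,\varepsilon_s\psi(R_s)\big(-M+2|a|+2|b|+\sigma^2+2\sigma^2\varepsilon_s\big)\le0 .
\]
So $X$ is a positive supermartingale. As $|x|^{2\kappa}\le\psi(x)$, this proves the lemma.

Consequently $|\delta R^\kappa|$ is sub-Gaussian. Theorem~\ref{thm:main}(iii), applied in the filtration of $B^R$, gives the assertions on \eqref{cklseq}. Since $\Pi_s(x)=(\mathbf e\cdot x)\mathbf e$, the family $(Y,(Z,0))$ solves \eqref{mveq} in the filtration of $B$. By Corollary~\ref{cor:mv}, the only equilibrium policy is $\widehat\pi_s=(\delta\rho(s)R_s^\kappa/\gamma-\varrho\widehat Z_s)\mathbf e$. One unit of money in the stock creates the exposure $e^{r_0(T-s)}\varsigma_s\mathbf e$, which gives \eqref{cklspolicy}.
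\end{proof}

\subsection{The counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop:a}]
Suppose that $\int_0^T\theta_s^2ds$ has all moments and that
\[
\mathcal E_t=\exp\Big(-\int_0^t\theta_s\,dB_s-\frac12\int_0^t\theta_s^2\,ds\Big)
\]
satisfies $\E\mathcal E_T<1$. Put $y_t=1-\E_t[\mathcal E_T]/\mathcal E_t$. Then $0\le y\le1$, $y_0>0$ and $y_T=0$. Martingale representation and It\^o's formula give $dy_t=z_t(dB_t+\theta_tdt)$ for some $z$. It\^o's formula for $y^2$ gives
\[
\frac12\int_0^tz_s^2\,ds\le1+2\int_0^t\theta_s^2\,ds+2\Big|\int_0^ty_sz_s\,dB_s\Big| .
\]
By localization and BDG, $\int_0^Tz_s^2ds$ has all moments. Hence $Y^\tau_t=y_t-\E_t[y_\tau]$ defines a nonzero family in $\Sp^{\infty-}$ with zero terminal values and drift $-\theta Z^T$. The drift in \eqref{mveq} is now $\rho\theta^2/\gamma-\theta Z^T$, so any multiple of this family can be added to a solution. It remains to find such a $\theta$ in each case.

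(a) We use Novikov's example after a time change. Let $\ell(t)=\log(T/(T-t))$, and define a Brownian motion $\widetilde B$ by $\widetilde B_{\ell(t)}=\int_0^t(T-s)^{-1/2}dB_s$. Put
\[
\alpha=\sqrt{2\beta}<1,\qquad\zeta=\inf\{r:\widetilde B_r=\alpha r-1\}<\infty,\qquad\theta_s=-(T-s)^{-1/2}\one_{\{\ell(s)\le\zeta\}} .
\]
Then $\int_0^T\theta_s^2ds=\zeta$ and $\E e^{\beta\zeta}=e^\alpha\,\E\exp(\alpha\widetilde B_\zeta-\alpha^2\zeta/2)\le e^\alpha$. By Girsanov's theorem, $\E\mathcal E_T=\E\exp(\widetilde B_\zeta-\zeta/2)$ is the probability that a Brownian motion with unit drift ever meets the line $\alpha r-1$. This equals $e^{-2(1-\alpha)}<1$.

(b) Take $\theta=-(B^+)^\alpha$ with $1<\alpha<2/\nu$. The moment requirements are clear. If $\E\mathcal E_T=1$, then $\widetilde B_t=B_t-\int_0^t(B_s^+)^\alpha ds$ is a Brownian motion under $\mathcal E_T\,d\PP$. For each $N>0$, the event $\{\inf_{[T/2,T]}\widetilde B\ge N\}$ then has positive probability. On this event, $B_t\ge N+\int_{T/2}^tB_s^\alpha\,ds$ for $t\ge T/2$. For large $N$ this forces $B$ to explode before $T$, which is impossible.
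\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:b}]
(a) On $(T_0-3\pi/4,T_0]$ define
\[
P(t)=\frac1{e^{-2i(T_0-t)}-i},\qquad f(t,x)=\exp\Big(-P(t)x^2-\int_t^{T_0}P(s)\,ds\Big).
\]
Then $P(T_0)=(1+i)/2$ and $P'=2P^2-2iP$, so $f_t+\frac12f_{xx}+ixf_x=0$. Thus $(f,f_x)(t,B_t)$ solves \eqref{complex} on this interval. Up to a positive continuous deterministic factor, $|f(t,B_t)|$ equals $\exp(\Theta(t)B_t^2/(2t))$, where
\[
\Theta(t)=-2t\operatorname{Re}P(t)=-\frac{t\cos2(T_0-t)}{1+\sin2(T_0-t)} .
\]
We have $\Theta(T_0)<0$, and $\Theta(t)\to\infty$ as $t\downarrow T_0-3\pi/4>0$. Let $t^*$ be the largest time at which $\Theta=1$.

Fix $t\in(t^*,T_0)$, so that $\max_{[t,T_0]}\Theta<1$. The continuous centred Gaussian process $B_s/\sqrt s$ has unit variance on $[t,T_0]$. By the Borell--TIS inequality \cite[Theorem~2.1.1]{AT}, $\E\exp(\vartheta\sup_{[t,T_0]}B_s^2/s)<\infty$ for all $\vartheta<1/2$. Hence on $[t,T_0]$ the explicit solution has the integrability in the statement, for some exponent greater than one.

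Suppose that $(\mathcal Y,\mathcal Z)$ is a solution with exponent $q>1$. The uniqueness argument in Step~4 of the proof of Theorem~\ref{thm:main} uses only \eqref{compare}, \eqref{contr} and \eqref{jensen}. It therefore applies to \eqref{complex} on $[t,T_0]$, with $v=|B|$. It gives $\mathcal Y_t=f(t,B_t)$ for all $t>t^*$. For $t$ close to $t^*$ we have $q\Theta(t)\ge1$, and so $\E|\mathcal Y_t|^q=\infty$. This is a contradiction.

(b) Let $\chi$ be the terminal value in \eqref{complex}, and note that $|\chi|\le1$. Take $\phi=0$, $\varphi(s,\tau)=\one_{\{\tau\ge T_0\}}$ and
\[
h(\tau,s,\by,\bz)=\one_{\{s\le T_0\}}B_s\big(z_3\one_{\{\tau<T\}}-z_2\one_{\{\tau=T\}}\big).
\]
Let $\xi^T=\operatorname{Re}\chi$, let $\xi^\tau=\operatorname{Im}\chi$ for $\tau\in[T_0,T)$, and let $\xi^\tau=0$ for $\tau<T_0$. Then (A1) holds as stated.

Suppose that $(Y,Z)\in\Sp^q$ is a solution. The drift vanishes after $T_0$, so $Y^\tau_{T_0}=\xi^\tau$ for $\tau\ge T_0$. On $[0,T_0]$, the components with $\tau\in[T_0,T)$ have the same terminal value and the same drift $BZ^T$, so they coincide. Hence $\int_s^T\varphi(s,r)Z^r_s\,dr=Z^{T_0}_s$ a.e.\ on $[0,T_0]$. It follows that $(Y^T+iY^{T_0},Z^T+iZ^{T_0})$ solves \eqref{complex}, contradicting (a).
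\end{proof}

\end{document}
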